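# Discovering Irredundant Dependencies of Logarithmic Size in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the search for sets of at most $k$ out of $d$ attributes that are informative about a target. Exact methods may examine $d^{\Omega(k)}$ sets. We show that this cost is avoidable when the dependency has a small random component, such as a table drawn from the Dirichlet prior behind smoothed mutual information.

Our main result assumes that the attributes of the dependency are $\gamma$-irredundant. This holds, for example, if each takes every value with probability at least $\gamma$ given all other attributes. A level-wise search then lists the dependency, with high probability, from $p\log d$ rows in time $p\,d\log d$. Here $p$ is polynomial in $\gamma^{-k}$, the table size and the inverse size of the perturbation. The attribute distribution and the rest of the target's law are otherwise arbitrary. If the target depends only on these $k$ attributes, we obtain the exact maximizer of smoothed mutual information among sets of size at most $k$.

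For such a target, a near-optimal set of size at most $k$ can be found without irredundancy, in time near-linear in $d$ for each fixed $k$. The dependence on $k$ is then doubly exponential, which is necessary under the randomized Exponential Time Hypothesis.

**CCS CONCEPTS** • Information systems → Data mining.

**KEYWORDS** functional dependencies, mutual information, smoothed analysis

## 1 INTRODUCTION

Approximate functional dependency discovery asks which small sets of attributes jointly explain a target $Y$. It needs a score that can be trusted on a sample, and a search that finds high-scoring sets. Mandros et al. [16] obtained such a score by correcting mutual information for chance. Pennerath et al. [19] instead imposed a Dirichlet prior, which gives smoothed mutual information (SMI). Both use branch-and-bound search. Maximizing the first score is NP-hard [17], and Pennerath et al. leave open the design of a greedy algorithm with performance guarantees.

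The basic obstacle does not depend on the score. If $Y$ is a noisy parity of $k$ uniform bits, every set that misses one of them is independent of $Y$. Statistical query algorithms then have cost $d^{\Omega(k)}$ [3], and the best known general methods only reduce the constant in the exponent [22]. Existing guarantees exclude this case by assuming approximate submodularity [6], heredity of interactions [8], or a bounded-order form of faithfulness [14].

Smoothed analysis [21] asks whether the obstacle survives a small random perturbation. Kalai et al. [11] perturb a product distribution on the attributes. Chandrasekaran and Klivans [5] perturb the external field of a Markov random field. Random functions [18] and perturbed coefficients [13] have been treated for uniform attributes. These results all rely on a model for the attribute distribution, and exploratory analysis usually has none.

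In this paper only the dependency is perturbed. The attributes may be strongly correlated, and their distribution need not be learnable. Our contributions are as follows. We (1) give a search that lists any perturbed irredundant dependency of size $O(\log d)$ in polynomial time, for constant $\gamma$ and domain sizes and an inverse-polynomial perturbation, (2) derive top-$K$ and exact recovery guarantees for SMI, (3) give two guarantees that need no assumption on the attribute distribution, and (4) show that the dependence on $k$ has the right form in both settings.

| Dependency | Attributes | Upper bound | Lower bound |
|---|---|---|---|
| fixed | uniform | $d^{O(k)}$ | $d^{\Omega(k)}$, statistical queries [3] |
| perturbed | irredundant | $2^{O(k)}d\log d$ | $2^{\Omega(k)}$ rows |
| perturbed | arbitrary | $2^{2^{O(k)}}d^{1+c}$, any fixed $c>0$ | no $2^{2^{o(k)}}\mathrm{poly}(d)$, randomized ETH |

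**Table 1: Cost of finding $k$ attributes that explain a target depending on $k$ attributes. The data are binary, $\gamma$ is constant, and the perturbation, accuracy and failure probability are $2^{-O(k)}$. The second row concerns exact recovery, the others near-optimal information. The last two rows are proved here.**

All proofs are in the appendix.

## 2 GENERIC DEPENDENCIES

### 2.1 Notation and basic notions

The attributes $\mathbf X=(X_1,\dots,X_d)$ have a fixed unknown law $P_{\mathbf X}$. Each has a domain $\{1,\dots,q_i\}$ with $2\le q_i\le q$, and $Y$ has $N_Y\ge2$ values. We write $\mathbf X_A$ for the attributes indexed by $A$, $\mathbf X_{-i}$ for all but $X_i$, and $N=q^k$.

Functions of $\mathbf X$ are vectors indexed by the support of $P_{\mathbf X}$, with inner product $\langle g,h\rangle=\mathbb E[gh]$ and norm $\|g\|$. We set
$$f(\mathbf x)=P(Y=1\mid \mathbf X=\mathbf x),\qquad \chi_A=\prod_{i\in A}\bigl(2\cdot\mathbf 1[X_i=1]-1\bigr).$$

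The score $\tilde I^{(\alpha)}(\mathbf X_A;Y)$ is the mutual information of the contingency table after $\alpha\ge0$ is added to each cell [19]. Information is measured in nats, and TV denotes total variation distance. Upper bounds on time count arithmetic operations and random draws. Throughout, $\gamma,\delta,\varepsilon\in(0,1/2]$ and $\Lambda\ge1$.

### 2.2 Problem of proxies

A perturbation gives each relevant attribute a weak marginal signal, but other attributes can have much stronger ones. Let $\mathbf X_S$ be $k\ge2$ uniform bits, and let a hidden variable equal $\chi_S$ with probability $3/4$. Let all other attributes be independent noisy copies of this variable. Finally, let $Y$ follow $\chi_S$ with probability $1-\sigma$ and a random table on $\mathbf X_S$ otherwise. For small $\sigma$, a ranking by pairwise association puts all $d-k$ proxies ahead of every member of $S$.

A search must therefore discount candidates that explain the same signal. Its candidates then depend on the perturbation, so later steps cannot treat the perturbation as fresh randomness. This is the main difficulty.

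### 2.3 Genericity and irredundancy

The conditional law of $Y$ is drawn once at random, and the rows are then sampled independently. We call $S$ **$\Lambda$-generic** if, for every function $v$ of $\mathbf X_S$,
$$\mathrm{TV}\bigl(\text{law of }f,\ \text{law of }f+v\bigr)\le\Lambda\|v\|_\infty .$$

**Property 1.** *Let $|S|\le k$ and $P(Y\mid\mathbf X)=(1-\sigma)\,G(Y\mid\mathbf X)+\sigma\,\theta(Y\mid\mathbf X_S)$. Suppose the rows of $\theta$ are independent symmetric Dirichlet vectors with parameter $\alpha+1$, and $G$ is any conditional law independent of $\theta$. Then $S$ is $\Lambda$-generic with $\Lambda=NN_Y\sqrt{3(\alpha+1)}/\sigma$.*

The law $G$ may involve all $d$ attributes and may contain other random tables. Hence many overlapping sets can be generic at once.

We call $S$ **$\gamma$-irredundant** if, for every nonempty $A\subseteq S$ and all functions $g_i$,
$$\Bigl\|\chi_A-\sum_{i\in A}g_i(\mathbf X_{-i})\Bigr\|^2\ge\gamma^{|A|}. \tag{1}$$

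**Property 2.** *(a) If $P(X_i=a\mid\mathbf X_{-i})\ge\gamma$ for all $i\in S$ and $a\in\{1,2\}$, then $S$ is $\gamma$-irredundant. (b) If $P_{\mathbf X}$ is a mixture that gives weight $c$ to the uniform law, then every set is $(c/q)$-irredundant.*

Part (a) follows the use of unbiased distributions by Klivans and Meka [12]. It covers the example above with $\gamma=1/4$.

### 2.4 Problem statement

**Problem 1 (Generic Dependency Listing).** *Given $k,\gamma,\Lambda$ and a sample, output a short list that contains, with high probability, any fixed $\Lambda$-generic and $\gamma$-irredundant set of size at most $k$.*

Probabilities are over the conditional law, the rows and the algorithm's own randomness. Once the list is known, its members can be scored directly.

## 3 ALGORITHM

### 3.1 Introduction

As in Apriori [1], we build larger candidates from smaller ones. A penalized regression selects the survivors of each level. We add noise to this selection, an idea from adaptive data analysis [7].

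The noise makes a level almost insensitive to changes of $f$ below a certain scale. The next level works below that scale, where $f$ is still effectively random. Passing to sets of size $s$ shrinks the scale by a factor of about $\gamma^{s}$. Growing sets one attribute at a time would thus cost $\gamma^{-\Theta(k^2)}$. We double their size instead, so the exponents sum to $O(k)$.

### 3.2 Local selection

Let $\mathcal D$ be a family of sets of the same size $s$, and let $\lambda>0$. For a real function $g$, define the elastic net [23] coefficients
$$\beta(g)=\arg\min_\beta\ \tfrac12\Bigl\|g-\sum_{A\in\mathcal D}\beta_A\chi_A\Bigr\|^2+\lambda\|\beta\|_1+\tfrac12\|\beta\|_2^2. \tag{2}$$
The operation $\mathrm{Select}(\mathcal D,\lambda)$ on input $g$ keeps $A$ if $|\beta_A(g)+\lambda\xi_A|>2\lambda$. The $\xi_A$ are independent, with density $\frac32(1-|x|)^2$ on $[-1,1]$. A set with $|\beta_A|>3\lambda$ is always kept, and a set with $|\beta_A|\le\lambda$ never is.

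The first property says that true candidates can all be missed only in a small region.

**Property 3.** *Let $A_1,\dots,A_R\in\mathcal D$ be distinct subsets of a $\gamma$-irredundant set. For every $g$, the set*
$$\Bigl\{t\in\mathbb R^R:\ \Bigl|\beta_{A_i}\Bigl(g+\sum_{l}t_l\chi_{A_l}\Bigr)\Bigr|\le3\lambda\ \text{ for all } i\Bigr\}$$
*has $\ell_\infty$-diameter at most $32R\lambda\gamma^{-s}$.*

The second says that selection is stable, with no dependence on $|\mathcal D|$.

**Property 4.** *The selections made from coefficient vectors $\beta,\beta'$ have laws within TV distance $\sqrt3\,\|\beta-\beta'\|_2/\lambda$. The selections made on inputs $g,g'$ have laws within TV distance $\|g-g'\|/\lambda$.*

### 3.3 Global search

We describe the search for sets of size exactly $k$. Put $J=\max(0,\lfloor\log_2k\rfloor-1)$, $\eta=(\delta/(200k^2))^{2/k}$, and
$$\lambda_0=\frac{\gamma\delta^2}{512k^2\Lambda},\qquad \lambda_j=\lambda_{j-1}\,\frac{\eta\,\gamma^{2^j+1}}{1536k^3}. \tag{3}$$
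One run has three steps.

1. Let $\mathcal D_0$ contain all singletons, and let $\mathcal L_0=\mathrm{Select}(\mathcal D_0,\lambda_0)$.
2. For $j=1,\dots,J$, let $\mathcal D_j$ contain the sets $A\cup A'\cup C$ of size exactly $2^j+1$ with $A,A'\in\mathcal L_{j-1}$ and $C\in\mathcal L_0$. Let $\mathcal L_j$ contain all subsets of size $2^j$ of the sets kept by $\mathrm{Select}(\mathcal D_j,\lambda_j)$.
3. Output the sets of size $k$ that are unions of at most four members of $\mathcal L_J$.

The extra singleton $C$ gives a subset of $S$ at least $k/2$ ways to survive. This keeps the cost polynomial in $1/\delta$.

The full algorithm makes $\lceil\log_2(1/\delta)\rceil$ runs for each size from $1$ to $k$ and merges the outputs.

### 3.4 Implementation

The intended input of Select is $f$. Up to a constant, (2) depends on the distribution only through $\mathbb E[\chi_A\chi_{A'}]$ and $\mathbb E[\mathbf 1[Y=1]\chi_A]$. We replace these by sample means, using one sample for all levels. We then minimize by the greedy Frank–Wolfe method [10]. Each of its steps scans the candidates once and adds at most one to the fit.

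**Theorem 3.1.** *There is $p=(\gamma^{-k}\Lambda/\delta)^{O(1)}$ such that the algorithm uses at most $p\log(2d)$ rows and time $p\,d\log(2d)$, and outputs at most $p$ sets. Any fixed nonempty set of size at most $k$ that is $\Lambda$-generic and $\gamma$-irredundant is output with probability at least $1-3\delta$.*

The theorem does not require $Y$ to depend on few attributes. Ranking the list by SMI gives the following guarantees.

**Theorem 3.2.** *(a) Fix $K$ distinct sets that satisfy the assumptions of Theorem 3.1. With probability at least $1-3K\delta$, for every $j\le K$, the $j$-th highest score in the list is at least the $j$-th highest score among these sets.*

*(b) Let $S$ be such a set with $|S|=k$, and suppose $Y$ is independent of $\mathbf X$ given $\mathbf X_S$. With $(\gamma^{-k}\Lambda NN_Y(1+\alpha)/\delta)^{O(1)}\log(2d)$ rows, with probability at least $1-5\delta$, $S$ is in the list and is the unique maximizer of $\tilde I^{(\alpha)}$ among all sets of size at most $k$.*

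### 3.5 Problem complexity

A birthday argument shows that exponential dependence on $k$ is unavoidable.

**Theorem 3.3.** *Let $\mathbf X$ be $d>k$ uniform bits and let $Y$ be binary. Let $f$ be a table of independent uniform entries on a uniformly random $k$-set $S$. Identifying $S$ with probability $2/3$ requires more than $2^{k/2-1}$ rows.*

## 4 REDUNDANT ATTRIBUTES

We now drop all assumptions on $P_{\mathbf X}$. A generic attribute may then be imitated by others, so we cannot insist on selecting it. However, a penalized fit must follow $f$ when $f$ moves in the direction of that attribute. Its derivative therefore expresses the attribute through those that the fit uses. Such derivatives also underlie the degrees of freedom of the lasso [24].

**Property 5.** *For $\zeta\in(0,1)$ there are $p=(kq\Lambda\log(2d)/(\zeta\delta))^{O(1)}$ and a procedure that uses at most $p$ rows and time $pd$ and returns at most $p$ attributes, with the following guarantee. Let $S$ be $\Lambda$-generic with $|S|\le k$. With probability at least $1-\delta$, every indicator $\mathbf 1[X_i=a]$ with $i\in S$ is within distance $\zeta$ of a linear combination of indicators of the returned attributes, with coefficients of $\ell_1$-norm at most $p$.*

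The procedure uses only pairwise statistics, yet it preserves the joint information.

**Theorem 4.1.** *For every $P_{\mathbf X}$ one can find a set $T$ of at most $p=(kq\Lambda\log(2d)/(\varepsilon\delta))^{O(1)}$ attributes in time $pd$ such that, for any fixed $\Lambda$-generic $S$ with $|S|\le k$, with probability at least $1-\delta$,*
$$I(\mathbf X_T;Y)\ge I(\mathbf X_S;Y)-\varepsilon .$$

If the target depends only on $S$, the output can be reduced to $k$ attributes.

**Theorem 4.2.** *Let $P_{\mathbf X}$ be arbitrary, let $S$ be $\Lambda$-generic with $|S|=k$, and let $Y$ be independent of $\mathbf X$ given $\mathbf X_S$. Put $Q=\Lambda NN_Y(1+\alpha)\log(2d)/(\varepsilon\delta)$. In time $d\,Q^{2^{O(k)}}+q^{kN}Q^{O(1)}$ one can find $T$ with $|T|\le k$ such that $I(\mathbf X_T;Y)\ge I(\mathbf X;Y)-\varepsilon$ with probability at least $1-\delta$.*

Since $(\log x)^m\le(m/c)^mx^c$ for $x\ge1$, this gives the last upper bound of Table 1. The double exponential is necessary, so irredundancy cannot simply be dropped from the polynomial-time guarantee. The randomized Exponential Time Hypothesis (ETH) [9] states that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables.

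**Theorem 4.3.** *Under the randomized ETH, the task of Theorem 4.2 cannot be solved in time $2^{2^{o(k)}}\mathrm{poly}(d)$. This holds for binary data, a table of independent uniform entries, $\delta=1/3$ and $\varepsilon=2^{-5k}/100$.*

## 5 CONCLUSION

A small random component in a dependency removes the need for exhaustive search. For irredundant dependencies the cost is singly exponential in $k$ and near-linear in $d$. For arbitrary attributes and a target that depends on $k$ of them, finding $k$ near-optimal attributes costs a double exponential in $k$, tightly so under the randomized ETH.

The results are theoretical. The polynomials have high degree, and we report no experiments. The top-$K$ guarantee does not cover non-generic sets, such as an unperturbed parity. It remains open whether singly exponential time suffices for arbitrary attributes when the output may have $\mathrm{poly}(k)$ attributes.

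## 6 APPENDIX

### 6.1 Two tools

**Property 6.** *Let $S$ be $\Lambda$-generic, let $F$ be a Borel set of functions, and let $v$ be a random function of $\mathbf X_S$ with $\|v\|_\infty\le w$. Then*
$$P(f\in F)\le\sup_{0\le g\le1}P_v(g+v\in F)+\Lambda w .$$

*Proof.* For each fixed $v$ we have $P(f\in F)\le P(f+v\in F)+\Lambda w$. Average over $v$, drawn independently of $f$. □

**Property 7.** *With $(NN_Y(1+\alpha)/(\varepsilon\delta))^{O(1)}\log(2d)$ rows, with probability at least $1-\delta$, all sets $T$ with $|T|\le k$ satisfy $|\tilde I^{(\alpha)}(\mathbf X_T;Y)-I(\mathbf X_T;Y)|<\varepsilon$.*

*Proof.* There are at most $(2d)^k$ tables, each with at most $NN_Y$ cells. Hoeffding's inequality bounds the errors of all cell frequencies at once. On $n$ rows, smoothing moves a table by at most $\alpha NN_Y/n$ in TV. Finally, two laws on $m$ points at TV distance $t\le1/2$ have entropies within $t\log m+2\sqrt t$. □

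### 6.2 Proofs

#### 6.2.1 Proof of Property 1

Put $a=\alpha+1\ge1$. Each entry $\theta(1\mid z)$ has law $\mathrm{Beta}(a,(N_Y-1)a)$. This law is log-concave, with variance
$$\frac{N_Y-1}{N_Y^2(N_Ya+1)}\ge\frac1{3aN_Y^2}.$$
A log-concave density is at most the inverse of its standard deviation [15, Lemma 5.5], here at most $N_Y\sqrt{3a}$. Shifting a unimodal density by $t$ changes it in TV by at most $|t|$ times its maximum.

Condition on $G$. Adding $v$ to $f$ shifts at most $N$ independent entries, each by at most $\|v\|_\infty/\sigma$. Sum over the entries. □

#### 6.2.2 Proof of Property 2

(a) Condition on the attributes outside $A$. By the chain rule, each configuration of $\mathbf X_A$ in $\{1,2\}^A$ has conditional probability at least $\gamma^{|A|}$. Indeed, each factor is an average of probabilities conditioned on $\mathbf X_{-i}$. Under the uniform law on this cube, $\chi_A$ has norm one and is orthogonal to every $g_i$. So the left side of (1) is at least $(2\gamma)^{|A|}$.

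(b) Apply (a) to the uniform component. The left side of (1) is at least $cq^{-|A|}\ge(c/q)^{|A|}$. □

#### 6.2.3 Proof of Properties 3 and 4

Let $\rho=g-\sum_A\beta_A\chi_A$ be the residual of (2). Optimality gives
$$\langle\rho,\chi_A\rangle=\lambda s_A+\beta_A,$$
where $s_A\in[-1,1]$ is a subgradient of the absolute value at $\beta_A$. Write $\Delta$ for differences between two inputs. Since $\Delta\beta_A\,\Delta s_A\ge0$,
$$\langle\Delta\rho,\Delta g\rangle=\|\Delta\rho\|^2+\sum_A\Delta\beta_A\langle\Delta\rho,\chi_A\rangle\ge\|\Delta\rho\|^2+\|\Delta\beta\|_2^2. \tag{4}$$

For Property 3, take $t,t'$ in the set, and let $m=\|t-t'\|_\infty$ be attained at index $i$. At both points $|\langle\rho,\chi_{A_l}\rangle|\le4\lambda$ for all $l$. So (4) gives $\|\Delta\rho\|^2\le8\lambda Rm$.

On the other hand, $\Delta\rho$ equals $c\chi_{A_i}$, with $|c|\ge m-6\lambda$, plus a combination of functions $\chi_C$ with $|C|=s$ and $C\ne A_i$. Each such $C$ misses an element of $A_i$. By (1), $\|\Delta\rho\|^2\ge\gamma^sc^2$. Hence either $m<12\lambda$, or $\gamma^sm^2/4\le8\lambda Rm$. Both cases give the claim.

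For Property 4, the square root of the noise density is Lipschitz, and its derivative has squared $L^2$-norm $3$. A shift by $a$ therefore moves this square root by at most $\sqrt3|a|$ in $L^2$. Squared distances between root densities are subadditive over products, and TV is at most the distance between root densities. This proves the first claim.

By (4), $\|\Delta\beta\|_2^2\le\|\Delta\rho\|\|\Delta g\|-\|\Delta\rho\|^2\le\|\Delta g\|^2/4$. This proves the second. □

#### 6.2.4 Proof of Theorem 3.1

Every size is tried, so we may assume $|S|=k$. The *ideal run on $g$* uses the exact coefficients (2). It is defined for every real function $g$.

**Blocks.** If $k\le3$, then $J=0$, and $S$ is output whenever its singletons are in $\mathcal L_0$. Otherwise $k/4<2^J\le k/2$. Fix four subsets of size $2^J$ that cover $S$, and halve them recursively down to pairs. Call the resulting sets of size $2^j$, $1\le j\le J$, the blocks of level $j$. There are at most $2k$ blocks. The set $S$ is output if every block is in the list of its level.

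**Singletons.** For $i\in S$, let $F_i=\{g:|\beta_{\{i\}}(g)|\le3\lambda_0\}$, computed with $\mathcal D_0$ and $\lambda_0$. Take $v=t\chi_{\{i\}}$ with $t$ uniform on $[0,w]$ and $w=\delta/(4k\Lambda)$. Properties 3 and 6 give
$$P(f\in F_i)\le\frac{32\lambda_0}{\gamma w}+\Lambda w=\frac{\delta}{2k}. \tag{5}$$

**Higher levels.** Fix a block $T$ of level $j$. A *history* $H=(\mathcal L_0,\dots,\mathcal L_{j-1})$ determines $\mathcal D_j$. Let $\mu_g$ be the law of the history in the ideal run on $g$. Let $E(H,g)$ be the conjunction of two statements:

- both halves of $T$ are in $\mathcal L_{j-1}$, and all singletons of $S$ are in $\mathcal L_0$;
- $|\beta_{T\cup\{i\}}(g)|\le3\lambda_j$ for all $i\in S\setminus T$, computed with $\mathcal D_j$ and $\lambda_j$.

The first statement ensures that the sets in the second belong to $\mathcal D_j$. If the first holds and the second fails, then $T\in\mathcal L_j$. Define
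$$F_T=\bigl\{g:\ \mu_g\{H:E(H,g)\}>1/(12k)\bigr\}.$$

Let $R=|S\setminus T|\ge k/2$ and $w=\lambda_{j-1}/(48k^2)$. Let $v_t=\sum_{i\in S\setminus T}t_i\chi_{T\cup\{i\}}$, with $t$ uniform on $[0,w]^R$. Fix $g$. Couple the runs on $g$ and $g+v_t$ level by level, using Property 4. Since the $\lambda_l$ at least halve at each level,
$$\mathrm{TV}(\mu_g,\mu_{g+v_t})\le kw\sum_{l<j}\frac1{\lambda_l}\le\frac{2kw}{\lambda_{j-1}}=\frac1{24k}.$$
Thus $g+v_t\in F_T$ implies
$$\mu_g\{H:E(H,g+v_t)\}>\frac1{24k}. \tag{6}$$

The law of the history in (6) no longer depends on $t$. For each fixed $H$, Property 3 and (3) show that the set of $t$ satisfying $E(H,g+v_t)$ has $\ell_\infty$-diameter at most $32k\lambda_j\gamma^{-(2^j+1)}=\eta w$. Its probability is therefore at most $\eta^R\le\delta/(200k^2)$. Fubini's theorem and Markov's inequality give
$$P_t(g+v_t\in F_T)\le24k\cdot\frac{\delta}{200k^2}\le\frac{\delta}{8k}.$$
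Also $\Lambda kw\le\Lambda\lambda_0/(48k)\le\delta/(8k)$. Property 6 now yields $P(f\in F_T)\le\delta/(4k)$.

Together with (5), this shows that $f$ avoids all $F_i$ and $F_T$ with probability at least $1-\delta$. Call such an $f$ *good*. In the ideal run on a good $f$, all singletons of $S$ are kept. With probability at least $1-2k/(12k)=5/6$, no block has its event $E$. By induction on the level, every block is then in its list, and $S$ is output.

**Sampling error.** Let $\tau=\lambda_J^4/(512k^2)$, and take $n=O(\tau^{-2}(k\log(2d)+\log(1/\delta)))$ rows. By Hoeffding's inequality, with probability at least $1-\delta$, all the moments of Section 3.4 for sets of size at most $k$ have error at most $\tau$. Fix such a sample.

For any family $\mathcal D_j$ and $\lambda=\lambda_j$, let $(G,b)$ and $(\hat G,\hat b)$ be the true and empirical moments, and let $\beta,\hat\beta$ be the two minimizers. Comparison with the zero vector shows that both have $\ell_1$-norm at most $1/(2\lambda)$. Subtract their optimality conditions and multiply by $\hat\beta-\beta$. Since $\hat G$ is positive semidefinite and subgradients are monotone,
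$$\|\hat\beta-\beta\|_2^2\le(\hat\beta-\beta)^\top\bigl((G-\hat G)\beta+\hat b-b\bigr)\le\frac{2\tau}{\lambda^2}\le\Bigl(\frac{\lambda}{16k}\Bigr)^2 .$$

**Optimization error.** Write $\beta=\beta^+-\beta^-$, with nonnegative entries of total at most $1/\lambda$, and replace $\|\beta\|_1$ by this total. The objective becomes a convex quadratic with curvature constant at most $8/\lambda^2$. After $m$ Frank–Wolfe steps its error is at most $16/(\lambda^2m)$ [10, Theorem 1]. The original objective is 1-strongly convex. So $O(k^2/\lambda^4)$ steps give $\tilde\beta$ with $\|\tilde\beta-\beta\|_2\le\lambda/(8k)$.

By Property 4, the actual and ideal runs are within TV distance $(J+1)\sqrt3/(8k)<1/4$. For good $f$, each actual run thus outputs $S$ with probability at least $1/2$. Given $f$ and the sample, the runs are independent, so all fail with probability at most $\delta$. The total failure probability is at most $3\delta$.

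**Cost.** Since $\|\tilde\beta\|_1\le1/\lambda$, at most $\lambda^{-2}$ sets are kept. Hence $|\mathcal L_j|\le k\lambda_j^{-2}$. The output and all $\mathcal D_j$ with $j\ge1$ have size polynomial in $k/\lambda_J$, and $|\mathcal D_0|=d$. A Frank–Wolfe step costs $O(nk|\mathcal D_j|)$. Finally, $\sum_{j=1}^J2^j\le k$ and $2J\le k$, so (3) gives
$$1/\lambda_J\le2^{O(\log^2(2k))}\,\Lambda\,\delta^{-3}\gamma^{-2k}=(\gamma^{-k}\Lambda/\delta)^{O(1)}. \qquad\square$$

#### 6.2.5 Proof of Theorem 3.2

Part (a) is a union bound.

For (b), let $\Pi_ig=g-\mathbb E[g\mid\mathbf X_{-i}]$. By (1), $\|\Pi_i\chi_{\{i\}}\|\ge\sqrt\gamma$ for $i\in S$. So the set of $t$ with $\|\Pi_i(g+t\chi_{\{i\}})\|\le\lambda_0$ has diameter at most $2\lambda_0/\sqrt\gamma$. As in (5), with probability at least $1-\delta/2$ we have $\|\Pi_if\|>\lambda_0$ for all $i\in S$.

Any $T\ne S$ with $|T|\le k$ misses some $i\in S$. By Pinsker's inequality,
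$$I(\mathbf X_S;Y)-I(\mathbf X_T;Y)=I(\mathbf X;Y\mid\mathbf X_T)\ge2\bigl\|f-\mathbb E[f\mid\mathbf X_T]\bigr\|^2. \tag{7}$$
The right side is at least $2\|\Pi_if\|^2>2\lambda_0^2$. Apply Property 7 with accuracy $\lambda_0^2$, together with Theorem 3.1. □

#### 6.2.6 Proof of Theorem 3.3

With at most $2^{k/2-1}$ rows, two rows agree on $S$ with probability at most $1/8$. If no two do, the labels are independent fair coins, conditionally on $S$ and the attributes. The success probability is therefore at most $1/8+1/\binom dk\le5/8$. □

#### 6.2.7 Proof of Property 5

Let $\mathcal U$ consist of the $M\le2qd$ functions $\pm\mathbf 1[X_i=a]$. Put
$$L=1+\log M,\qquad\delta'=\frac{\delta}{4kq},\qquad w=\frac{\delta'}{\Lambda},\qquad\lambda=\frac{\delta'w\zeta^2}{2L}.$$
For a function $g$, let the probability vector $\pi$ on $\mathcal U$ minimize
$$\tfrac12\|g-h\|^2+\sum_u\pi_u\log\pi_u,\qquad h=\lambda^{-1}\sum_u\pi_uu. \tag{8}$$
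The minimizer is interior and the Hessian is positive definite. By the implicit function theorem, $\pi$ is smooth in $g$.

Let $\rho=g-h$ and $c_u=\langle\rho,u\rangle$. Optimality gives $\pi_u\propto e^{c_u/\lambda}$. If $\|g\|\le2$, then
$$\log\sum_ue^{c_u/\lambda}=\langle\rho,h\rangle-\sum_u\pi_u\log\pi_u\le\frac{\|g\|^2}4+\log M\le L .$$
As $\mathcal U$ is symmetric, $|c_u|\le\lambda L$ for all $u$.

**The derivative.** Fix $x=\mathbf 1[X_i=a]$ with $i\in S$. Let primes denote derivatives in $t$ along $g+tx$. Then
$$x=\rho'+\sum_u\pi_ua_uu,\qquad a_u=\lambda^{-2}\Bigl(c_u'-\sum_{v}\pi_vc_v'\Bigr). \tag{9}$$
Taking the inner product with $\rho'$ gives
$$c_x'=\|\rho'\|^2+\lambda^{-2}\,\mathrm{Var}_{u\sim\pi}(c'_u)\ge\|\rho'\|^2 .$$
For $0\le g\le1$ it follows that $\int_0^w\|\rho'\|^2\,dt\le2\lambda L$. Hence $\|\rho'\|>\zeta$ for at most a fraction $\delta'$ of $t\in[0,w]$.

By Property 6, with probability at least $1-2\delta'$ we have $\|\rho'\|\le\zeta$ at $f$. In that case $|a_u|\le2/\lambda^2$ for all $u$.

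**The procedure.** Estimate all moments $\mathbb E[uv]$ and $\mathbb E[\mathbf 1[Y=1]u]$ to within $\tau=\zeta^2\lambda^6/40$, with failure probability $\delta/4$. Up to a constant, this changes (8) at $g=f$ by at most $2\tau/\lambda^2$ everywhere.

The empirical objective is convex and $(1+\lambda^{-2})$-smooth relative to negative entropy. So $s$ exponentiated-gradient steps from the uniform vector reach error $(1+\lambda^{-2})\log(M)/s$ [2]. Each step takes one pass over the sample. Run to error $\tau/\lambda^2$, and call the result $\hat\pi$. Negative entropy is 1-strongly convex in $\ell_1$, so
$$\|\hat\pi-\pi\|_1\le\sqrt{10\tau}/\lambda=\zeta\lambda^2/2 .$$
Draw $u_1,\dots,u_m$ independently from $\hat\pi$, with $m=\lceil4/(\lambda^4\zeta^2\delta')\rceil$, and return their attributes.

By (9), $\sum_u\hat\pi_ua_uu$ is within $2\zeta$ of $x$. As in Maurey's argument [20], the average $m^{-1}\sum_la_{u_l}u_l$ has mean squared distance at most $4/(\lambda^4m)$ from this sum. It is thus within $3\zeta$ of $x$ with probability at least $1-\delta'$. Its coefficients have $\ell_1$-norm at most $2/\lambda^2$. Take a union bound over the at most $kq$ indicators, and replace $\zeta$ by $\zeta/3$. □

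#### 6.2.8 Proof of Theorem 4.1

Let $T$ be returned by Property 5. Predict each $X_i$, $i\in S$, by the value whose indicator has the largest approximation. An error requires some approximation to be off by at least $1/2$. So $\mathbf X_S$ is predicted from $\mathbf X_T$ with error probability at most $e=4kq\zeta^2$. By Fano's inequality,
$$I(\mathbf X_S;Y)-I(\mathbf X_T;Y)\le H(\mathbf X_S\mid\mathbf X_T)\le2\sqrt e+e\log N .$$
This is at most $\varepsilon$ for $\zeta=(\varepsilon/(kq))^{O(1)}$. □

#### 6.2.9 Proof of Theorem 4.2

Let $n_1=Q^{O(1)}$ rows suffice for Property 7 with accuracy $\varepsilon/4$, both for pseudocount $\alpha$ and for pseudocount $0$. Put
$$\kappa=\frac{\delta^2}{8\Lambda N^4},\qquad\zeta_0=\frac{\kappa}{8}\sqrt{\delta/n_1}.$$

**Separation.** Take two cells $z\ne z'$ of $\mathbf X_S$ with positive probability. Apply Property 6 with $v=t\,\mathbf 1[\mathbf X_S=z]$ and $t$ uniform on $[0,\delta/(2\Lambda N^2)]$. It gives $P(|f(z)-f(z')|\le\kappa)\le\delta/N^2$. So, with probability at least $1-\delta$, all cell values differ by more than $\kappa$.

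**Learning $f$.** Call Property 5 for $l=1,\dots,k$, each time with failure probability $\delta/k$. Let $p_l$ be the bound in call $l$, and put $P_l=p_1\cdots p_l$ and $P_0=1$. Use accuracy $\zeta_0/(kNP_{l-1})$ in call $l$. Then $P_l\le(QP_{l-1})^{O(1)}$, so $P_k\le Q^{2^{O(k)}}$.

A cell indicator is a product of $k$ attribute indicators. For $l=1,\dots,k$ in turn, replace its $l$-th factor by the approximation from call $l$. The factors already replaced have a product bounded by $P_{l-1}$, and the remaining ones are bounded by $1$. Each replacement therefore costs at most $\zeta_0/(kN)$ in norm.

Summing over cells, $f$ is within $\zeta_0$ of a combination of conjunctions of at most $k$ indicators of returned attributes, with $\ell_1$-norm at most $NP_k$. There are $Q^{2^{O(k)}}$ such conjunctions. Run least squares for $\mathbf 1[Y=1]$ over this $\ell_1$-ball on a fresh sample. Moment errors of at most $\tau$ change the squared loss by at most $\tau(NP_k+1)^2$. Hoeffding's inequality and Frank–Wolfe thus give $\hat f$ with $\|\hat f-f\|\le2\zeta_0$ in time $Q^{2^{O(k)}}$, with probability at least $1-\delta$.

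**Reducing the attributes.** Draw $n_1$ fresh rows. By Markov's inequality, $|\hat f-f|\le\kappa/4$ on all of them with probability at least $1-\delta$. Two rows then agree on $S$ exactly when their values of $\hat f$ differ by at most $\kappa/2$. This recovers the partition of the rows by $\mathbf X_S$. Abort if the relation is not a partition into at most $N$ classes.

Keep the attributes that are constant on every class, and retain one from each group of identical columns. At most $q^N$ attributes remain. Return the set $T$ of at most $k$ remaining attributes with the highest SMI.

Some set $S'$ of at most $k$ remaining attributes partitions the rows as $S$ does. Its unsmoothed empirical information therefore equals that of $S$. Property 7, used for both pseudocounts, gives
$$I(\mathbf X_T;Y)\ge I(\mathbf X_{S'};Y)-\varepsilon/2\ge I(\mathbf X_S;Y)-\varepsilon=I(\mathbf X;Y)-\varepsilon .$$
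The failure probability is at most $6\delta$, so we run the procedure with $\delta/6$. The costs add up to the stated bound. □

#### 6.2.10 Proof of Theorem 4.3

Test Cover gives $m$ items, $d$ subsets called tests, and an integer $k$. It asks whether at most $k$ tests separate every pair of items. Chakraborty et al. [4, Theorem 3] show that under the ETH it has no algorithm with time $2^{2^{o(k)}}\mathrm{poly}(m+d)$. Their reduction likewise excludes bounded-error algorithms under the randomized ETH. We may assume $m\le2^k$ and $d\ge k$, as the other instances are easy.

Give each item an independent uniform value in $[0,1]$. To generate a row, choose a uniform item, let $\mathbf X$ be its test outcomes, and let $Y=1$ with probability equal to its value. The values need not be stored, since the labels of an item can be generated by Laplace's rule of succession.

Suppose a test cover exists, and extend it to a cover $S$ of size $k$. Then $\mathbf X_S$ determines the item, so $f$ is a table of independent uniform entries on $S$. With probability at least $9/10$, all item values differ by more than $1/(10m^2)$. If a set $T$ fails to separate two items with values $a$ and $b$, then (7) gives
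$$I(\mathbf X;Y)-I(\mathbf X_T;Y)\ge\frac{(a-b)^2}m>\frac1{100m^5}\ge\varepsilon .$$

An algorithm for the task therefore returns a test cover with probability at least $2/3-1/10>1/2$. We stop it at its time bound and verify its output, so an instance without a cover is never accepted. Repeating twice decides Test Cover with bounded error in time $2^{2^{o(k)}}\mathrm{poly}(m+d)$, which contradicts the randomized ETH. □
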